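# A Short Proof That Six LP Relaxations Are as Hard as Any LP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Průša and Werner reduced the decision version of linear programming (LP) to the LP relaxations of set cover, set packing, facility location, maximum satisfiability, maximum independent set and multiway cut. The reductions take linear time when operations on indices have unit cost, except that metric facility location takes quadratic time. We give a shorter, self-contained proof. The first five problems are handled by one hypergraph, and multiway cut by one inequality. Apart from the connection costs in facility location, all weights in our instances equal one. The same reductions can be computed in logarithmic space, so they also show that the relaxations, given as explicit linear programs, are P-complete.

## 1 Introduction

The LP relaxation of a combinatorial problem has a very special constraint matrix, and one may hope to solve it faster than an arbitrary linear program. Průša and Werner [13] showed that for six classical problems this structure does not help: any linear program can be encoded in the relaxation in linear time. They also showed that these relaxations are P-complete.

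Their proof first brings the linear program to a system with 0-1 coefficients and then treats the problems one by one. Three of its parts take most of the work:

- a scaling factor, which is computed from the coefficients and must be shown to have linear size;
- the unit-weight cases, which for independent set involve padding occurrence counts to multiples of three and building connected biregular graphs;
- multiway cut, which uses three gadgets, a gluing argument and a case analysis.

This paper reproves both results (Theorems 4.1 and 4.2 of [13]) and replaces each of these parts by a short argument. We keep the system homogeneous until all its equations are additions $u+v=w$. The scale then depends only on the number of variables, and one reduction gives both the time bound and the space bound. Next, we color the variables with three colors by taking three copies and averaging. From the colored system we build a hypergraph by swapping elements between the blocks of a partition, which settles five problems directly with unit weights. For multiway cut, it suffices to attach the incidence graph of the colored system to the terminals.

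The qualifications are the same as in [13]. The problems are decision problems, indices have unit cost, metric facility location takes quadratic time, and the clique relaxation of independent set is claimed to be in P only when its constraints are listed.

Several ingredients come from [13]: the plan of passing through three-variable equations and testing a threshold, the treatment of fractions, scaling by a determinant bound, the encoding of an addition by two equations, and the shape of the facility location and satisfiability instances. That paper builds on [11, 12]. Its journal version [14] covers further problems, which are not treated here. We have not been able to consult the text of [14], so our comparisons refer to [13].

Binary expansion of coefficients appears in the reductions of Itai [7], De Loera and Onn [2], and Ding, Kyng and Zhang [3]. Our coloring step is a three-color analogue of the bipartite doubling used by Nemhauser and Trotter [10]. The graph in §3.4 is a variant of the consistency graph of Feige et al. [5], and the passage from set cover to facility location is standard (see [6]). Beyond textbook facts on polytopes and determinants, we use outside results only for P-completeness: the circuit value problem is P-complete [9], and LP is in P [8].

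In §2 we reduce LP to the colored system. In §3 we reduce that system to each relaxation, and §4 states the main theorems.

## 2 Colored Feasibility Problem

The *linear programming problem* asks, for rational $\mathbf A,\mathbf b,\mathbf c,\gamma$, whether some $\mathbf x$ satisfies $\mathbf{Ax}\le\mathbf b$ and $\mathbf c^\top\mathbf x\le\gamma$. The input lists the non-zero coefficients row by row, as fractions $p/q$ in binary. Empty constraints and unused variables are omitted. We use the sparse size of [13],

$$L=\sum_{p/q}\lceil\log_2(|pq|+1)\rceil ,$$

where the sum runs over the listed coefficients. The numerators and denominators thus have at most $2L$ digits in total. Time is measured on a random access machine on which an operation on $O(\log L)$-bit indices costs one unit.

Regard the threshold as one more inequality, write each variable as a difference of two non-negative ones, add slack variables, and multiply the right-hand sides by a new variable $h\ge0$. This gives a homogeneous system of size $O(L)$,

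$$\sum_j a_{ij}x_j=0\quad(i=1,\dots,m),\qquad \mathbf x\ge\mathbf 0, \tag{2.1}$$

in which $h$ is one of the $x_j$. The input is a yes-instance iff (2.1) has a solution with $h>0$.

### 2.1 From Rational Coefficients to Additions

An *addition* is an equation $u+v=w$ between non-negative variables, not necessarily distinct.

**Lemma 2.1.** *One can construct a system of $O(L)$ additions whose solution set projects onto the solution set of (2.1).*

*Proof.* Introduce a variable $o$ with $o+o=o$, so that $o=0$. An equality $u=v$ is now the addition $u+o=v$. A sum of $r$ variables is built from $o$ by $r$ additions, each defining a new variable. A positive integer multiple $pu$ is built from $o$ by Horner's rule: for each binary digit of $p$, starting from the leading one, add the current variable to itself, and then add $u$ if the digit is 1.

For each non-zero coefficient $a_{ij}=\pm p/q$ with $p,q>0$, introduce a variable $y_{ij}$ and impose $px_j=qy_{ij}$. For each row $i$, impose

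$$\sum_{j:\,a_{ij}>0}y_{ij}=\sum_{j:\,a_{ij}<0}y_{ij}.$$

Since $y_{ij}=|a_{ij}|x_j$, these are the equations of (2.1). Every new variable is a non-negative combination of the $x_j$, so its sign constraint excludes no solution. We have used $O(1)$ additions per digit and per row. □

**Lemma 2.2.** *If a system of additions in $n$ variables has a solution with $h>0$, then it has a solution in $[0,1]^n$ with $h=4^{-n}$.*

*Proof.* The solutions in $[0,1]^n$ form a polytope. By homogeneity it contains a point with $h>0$, and hence a vertex with $h>0$. This vertex solves a non-singular integer system $\mathbf{Mz}=\mathbf r$ of $n$ equations, each of which is an addition or sets a variable to 0 or 1. The permutation expansion of the determinant gives

$$|\det\mathbf M|\le\prod_i\sum_j|M_{ij}|\le3^n .$$

By Cramer's rule, $h$ is a positive integer multiple of $1/|\det\mathbf M|$, so $h\ge3^{-n}$. Scale the vertex down until $h=4^{-n}$. □

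### 2.2 From Additions to Colored Triples

Let $T=\{1,2,3\}$ be the set of *colors*, with arithmetic modulo 3. A *colored system* has an index set $I$, partitioned into $I_1,I_2,I_3$ with $t\in I_t$, and a list $S$ of triples $s=(s_1,s_2,s_3)\in I_1\times I_2\times I_3$. Every index occurs in some triple, and repeated entries of $S$ count as different triples. The system reads

$$
\begin{aligned}
x_{s_1}+x_{s_2}+x_{s_3}&=1, && s\in S,\\
x_t&=1, && t\in T,\\
x_i&\ge0, && i\in I.
\end{aligned}\tag{2.2}
$$

Note that $|I|\le3|S|$ and that every solution lies in $[0,1]^I$.

**Theorem 2.1.** *The linear programming problem reduces to feasibility of a colored system. The reduction is computable in linear time, and also in logarithmic space.*

*Proof.* Let $n=O(L)$ be the number of variables in the system of Lemma 2.1. Append $2n$ successive doublings of $h$, the last of which defines a variable $e=4^nh$. By Lemma 2.2, a yes-instance yields a solution with $e=1$ and all variables at most 1. Conversely, any solution with $e=1$ has $h>0$.

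Now impose $e=1$ and $e+o+o=1$, and replace each addition $u+v=w$ by

$$u+v+z=1,\qquad w+o+z=1,$$

with its own new variable $z\ge0$. These equations force $o=0$ and $u+v=w$. In the other direction, a solution of the additions with $e=1$ and all variables at most 1 extends by $z=1-w$. So the new system is feasible iff the input is a yes-instance.

Finally, replace each variable $u$ by three non-negative copies $u_1,u_2,u_3$, where $u_t$ has color $t$. Replace $e=1$ by $e_1=e_2=e_3=1$, and each equation $u+v+w=1$ by

$$u_t+v_{t+1}+w_{t+2}=1,\qquad t\in T. \tag{2.3}$$

A solution of the old system gives a solution of the new one by setting $u_t=u$. Conversely, summing (2.3) over $t$ shows that the averages $u=(u_1+u_2+u_3)/3$ solve the old system. Each equation (2.3) has one variable of each color, even if some of $u,v,w$ coincide. The result is therefore a colored system, with $e_t$ in the role of $x_t$.

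Each stage, including the passage to (2.1) and Lemma 2.1, writes $O(L)$ items at constant cost per item. Coefficients are only copied or read digit by digit, and $n$ is found by counting, so each stage can also be carried out with a constant number of counters. There are constantly many stages, and log-space maps are closed under composition. □

### 2.3 P-completeness

**Theorem 2.2.** *Feasibility of a colored system is P-complete under log-space reductions.*

*Proof.* The problem is in P because LP is [8]. By Theorem 2.1, it remains to recall why LP is P-hard [4]. Evaluating a Boolean circuit is P-complete [9], and we may assume that all gates are NAND gates. Fix the input variables to their values, and for each gate $w$ with inputs $u,v$ impose

$$1-u\le w,\qquad 1-v\le w,\qquad w\le2-u-v,\qquad w\le1 .$$

By induction, the only solution gives each gate its Boolean value. Requiring the output variable to equal 1 thus gives a system that is feasible iff the circuit outputs 1. □

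## 3 Reductions to the LP Relaxations

Fix a colored system (2.2). For each problem we construct an instance and a threshold that the relaxation attains iff (2.2) is feasible. The relaxations are those of [13, §3].

Every construction writes a constant number of items for each $i\in I$ and each $s\in S$, so it takes linear time and needs a constant number of counters. The one exception is the cost table of metric facility location, which a double loop writes in quadratic time and logarithmic space.

### 3.1 Set Cover and Set Packing

Given a family of subsets of a ground set, *set cover* asks for a cheapest subfamily that covers the ground set, and *set packing* for a heaviest subfamily of disjoint sets. The relaxations give each set a non-negative value and require the total at each element to be at least 1, or at most 1, respectively.

A hypergraph $(W,\mathcal H)$ defines an instance with ground set $\mathcal H$ and one set $\{K\in\mathcal H\mid w\in K\}$ of unit weight for each $w\in W$. With the notation $y(K)=\sum_{w\in K}y_w$, the two relaxations are

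$$\tau=\min\{\,y(W)\mid \mathbf y\ge\mathbf 0,\ y(K)\ge1\text{ for all }K\in\mathcal H\,\}, \tag{3.1}$$

$$\nu=\max\{\,y(W)\mid \mathbf y\ge\mathbf 0,\ y(K)\le1\text{ for all }K\in\mathcal H\,\}. \tag{3.2}$$

We call their feasible points *covers* and *packings*.

Let $W$ be the disjoint union of the following $k=|I|+|S|$ *blocks*, where each $\bar i$ is a new element:

$$P_i=\{i\}\ \ (i\in T),\qquad P_i=\{i,\bar i\}\ \ (i\in I\setminus T),\qquad Q_s=\{s\}\times T\ \ (s\in S).$$

For each $s\in S$ and $t\in T$, put $i=s_t$ and swap $i$ with $(s,t)$ between their blocks:

$$P_{st}=(P_i\setminus\{i\})\cup\{(s,t)\},\qquad Q_{st}=(Q_s\setminus\{(s,t)\})\cup\{i\}.$$

Let $\mathcal H$ consist of the blocks and all the sets $P_{st},Q_{st}$. Each hyperedge has one, two or three elements. We keep this hypergraph until the end of §3.4.

**Proposition 3.1.** *We have $\nu\le k\le\tau$. Each of the two inequalities is an equality iff (2.2) is feasible.*

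*Proof.* The blocks partition $W$. This gives both inequalities, and it shows that a cover or packing with $y(W)=k$ has sum exactly 1 on every block. For such $\mathbf y$,

$$y(P_{st})=1+\delta,\qquad y(Q_{st})=1-\delta,\qquad\text{where }\delta=y_{(s,t)}-y_{s_t}.$$

These two sums are both at least 1 or both at most 1, so $\delta=0$. The equalities $y(Q_s)=1$ for $s\in S$ and $y(P_t)=1$ for $t\in T$ now say that $(y_i)_{i\in I}$ solves (2.2).

Conversely, given a solution $\mathbf x$ of (2.2), set $y_i=x_i$, $y_{\bar i}=1-x_i$ and $y_{(s,t)}=x_{s_t}$. Every hyperedge then has sum 1, so $\mathbf y$ is both a cover and a packing, and $y(W)=k$. □

The next two reductions use the fact that the constraints of (3.1) can be replaced by penalties. Define

$$\phi(\mathbf y)=y(W)+\sum_{K\in\mathcal H}\max\{0,\,1-y(K)\}.$$

**Lemma 3.1.** *For all $\mathbf y\ge\mathbf 0$ we have $\phi(\mathbf y)\ge\tau$. An optimal cover attains equality and lies in $[0,1]^W$.*

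*Proof.* For each $K$, add the deficit $\max\{0,1-y(K)\}$ of the given $\mathbf y$ to one coordinate in $K$. The result is a cover of total value $\phi(\mathbf y)$. An optimal cover has no deficits, and it has no coordinate above 1, since such a coordinate could be lowered to 1. □

### 3.2 Facility Location

In *uncapacitated facility location*, we open some facilities and connect every city to an open one, minimizing the sum of opening and connection costs. Take $W$ as the facilities, each with opening cost 1, and $\mathcal H$ as the cities. The relaxation is

$$\min\ y(W)+\sum_{w,K}c_{wK}z_{wK}\quad\text{s.t.}\quad\sum_{w\in W}z_{wK}=1,\quad0\le z_{wK}\le y_w. \tag{3.3}$$

Let $c_{wK}=a$ if $w\in K$ and $c_{wK}=b$ otherwise, where $a\ge0$ and $b\ge a+1$. If $b=\infty$, the corresponding variables $z_{wK}$ are zero and are omitted.

**Proposition 3.2.** *The optimal value of (3.3) is $a|\mathcal H|+\tau$.*

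*Proof.* City $K$ receives at most $y(K)$ from the facilities in $K$, so it pays at least $a+\max\{0,1-y(K)\}$. The objective is therefore at least $a|\mathcal H|+\phi(\mathbf y)\ge a|\mathcal H|+\tau$. For equality, take an optimal cover $\mathbf y$, and set $z_{wK}=y_w/y(K)$ for $w\in K$ and $z_{wK}=0$ otherwise. □

The choice $(a,b)=(0,\infty)$ gives a non-metric instance of linear size. The choice $(a,b)=(1,2)$ gives a metric instance of quadratic size. Indeed, put distance 2 between distinct facilities and between distinct cities. All non-zero distances are then 1 or 2, so the triangle inequality holds.

### 3.3 Maximum Satisfiability

*Maximum satisfiability* asks for a truth assignment that maximizes the weight of satisfied clauses. Its relaxation gives the literals $v_w$ and $\neg v_w$ the values $y_w\in[0,1]$ and $1-y_w$. Each clause earns its weight times a number in $[0,1]$ that may not exceed the sum of the values of its literals.

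Take the clauses $\bigvee_{w\in K}v_w$ for $K\in\mathcal H$ and $\neg v_w$ for $w\in W$, all with weight 1.

**Proposition 3.3.** *The optimal value of this relaxation is $|\mathcal H|+|W|-\tau$.*

*Proof.* For fixed $\mathbf y\in[0,1]^W$, the best objective value is

$$\sum_{K\in\mathcal H}\min\{1,y(K)\}+\sum_{w\in W}(1-y_w)=|\mathcal H|+|W|-\phi(\mathbf y).$$

Apply Lemma 3.1. □

### 3.4 Maximum Independent Set

*Maximum independent set* asks for a heaviest set of pairwise non-adjacent vertices. For a graph $G$ on $W$ with unit weights, its clique relaxation is

$$\max\{\,y(W)\mid\mathbf y\ge\mathbf 0,\ y(C)\le1\text{ for every clique }C\text{ of }G\,\}. \tag{3.4}$$

Let two distinct vertices be adjacent in $G$ iff they lie in a common hyperedge of $\mathcal H$.

**Proposition 3.4.** *The cliques of $G$ are exactly the subsets of hyperedges. Hence (3.4) has linear size and optimal value $\nu$.*

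*Proof.* Subsets of hyperedges are cliques by definition. Let $C$ be a clique that is not contained in a block. No hyperedge meets two of the blocks $P_i$ or two of the blocks $Q_s$. Hence $C\subseteq P_i\cup Q_s$ for some $i$ and $s$, and $C$ meets both blocks.

Since an edge joins these blocks, $i=s_t$ for some $t$. This $t$ is unique, being the color of $i$. So every edge between the two blocks lies inside one of the disjoint sets $P_{st}$ and $Q_{st}$. Each vertex of $C\cap P_i$ is adjacent to each vertex of $C\cap Q_s$, so all of $C$ lies in the same one of these two sets. □

### 3.5 Multiway Cut

*Multiway cut* asks for a cheapest set of edges whose removal separates all terminals from each other. We use the three terminals $T$. The relaxation of Călinescu, Karloff and Rabani [1] is

$$\min\ \frac12\sum_{\{u,v\}\in E}c_{uv}\,\|\mathbf p^u-\mathbf p^v\|_1, \tag{3.5}$$

where each vertex $v$ receives a vector $\mathbf p^v\in\mathbb R^3_{\ge0}$ with coordinate sum 1, and terminal $t$ receives the $t$-th unit vector. An edge of cost 1 from $v$ to terminal $t$ contributes $1-p^v_t$.

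Take the vertex set $I\cup S$, which contains $T$. For each $s\in S$ and $t\in T$, put $i=s_t$ and add three edges:

$$\{i,s\}\text{ of cost }2,\qquad\{i,t\}\text{ of cost }1,\qquad\{i,t+1\}\text{ of cost }2 .$$

Loops and parallel edges are allowed for the moment.

**Proposition 3.5.** *The optimal value of (3.5) is at least $6|S|$, with equality iff (2.2) is feasible.*

*Proof.* Fix $s$ and $t$, and write $\mathbf p=\mathbf p^{s_t}$ and $\mathbf q=\mathbf p^s$. The three edges contribute

$$
\begin{aligned}
&\|\mathbf p-\mathbf q\|_1+(1-p_t)+2(1-p_{t+1})\\
&\quad\ge|p_t-q_t|+(p_{t+1}-q_{t+1})+(q_{t+2}-p_{t+2})+3-p_t-2p_{t+1}\\
&\quad=2+|p_t-q_t|+(q_{t+2}-q_{t+1}),
\end{aligned}\tag{3.6}
$$

with equality iff $p_{t+1}\ge q_{t+1}$ and $p_{t+2}\le q_{t+2}$. The terms $q_{t+2}-q_{t+1}$ cancel in the sum over $t$. Hence the objective is at least

$$6|S|+\sum_{s\in S}\sum_{t\in T}\bigl|p^{s_t}_t-p^s_t\bigr| .$$

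Suppose that the objective equals $6|S|$, and define $x_i=p^i_t$ for $i\in I_t$. Then $x_{s_t}=p^s_t$ for all $s$ and $t$, so $x_{s_1}+x_{s_2}+x_{s_3}=1$. Also $x_t=p^t_t=1$. Thus $\mathbf x$ solves (2.2).

Conversely, let $\mathbf x$ solve (2.2). Set $\mathbf p^s=(x_{s_1},x_{s_2},x_{s_3})$, and for $i\in I_t$ set

$$p^i_t=x_i,\qquad p^i_{t+1}=1-x_i,\qquad p^i_{t+2}=0 .$$

The terminals receive their unit vectors. In (3.6) we have $p_t=q_t$, $p_{t+1}=1-q_t\ge q_{t+1}$ and $p_{t+2}=0\le q_{t+2}$. So the objective equals $6|S|$. □

To obtain a simple graph with unit costs, delete the loops and replace each edge $\{u,v\}$ of cost $c\in\{1,2\}$ by $c$ paths of length two through new vertices. By the triangle inequality, each path contributes at least $\frac12\|\mathbf p^u-\mathbf p^v\|_1$, with equality when its middle vertex receives $\mathbf p^u$. The optimal value is therefore unchanged. Problem (3.5) becomes a linear program of linear size when each absolute value is given an auxiliary variable.

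## 4 Final Hardness Results

We can now state the two theorems of Průša and Werner. As in [13], each relaxation is regarded as the problem of deciding whether its objective can reach a given threshold.

**Theorem 4.1.** *In the cost model of §2, the linear programming problem reduces in linear time to the LP relaxation of each of set cover, set packing, uncapacitated facility location, maximum satisfiability, maximum independent set, and multiway cut with three terminals. It reduces in quadratic time to the LP relaxation of metric facility location. All weights and costs other than the connection costs can be taken equal to 1.*

*Proof.* Theorem 2.1 gives a colored system with $|S|=O(L)$ that is feasible iff the input is a yes-instance. By Propositions 3.1–3.5, this system is feasible iff the instance constructed in §3 meets the following condition.

| Relaxation | Condition on the optimal value |
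|---|---|
| set cover | $\le k$ |
| set packing, maximum independent set | $\ge k$ |
| facility location, non-metric | $\le k$ |
| facility location, metric | $\le\lvert\mathcal H\rvert+k$ |
| maximum satisfiability | $\ge\lvert\mathcal H\rvert+\lvert W\rvert-k$ |
| multiway cut | $\le6\lvert S\rvert$ |

The thresholds are found by counting, and the instances are written within the stated time. Unit weights are a special case of general weights, so the weighted versions are covered too. □

**Theorem 4.2.** *Each relaxation in Theorem 4.1, given as an explicit linear program, is P-complete under log-space reductions.*

*Proof.* An explicit linear program can be solved in polynomial time [8]. Hardness follows from Theorem 2.2, because all constructions of §3, including the metric one, need only logarithmic space. □

The word "explicit" matters only for (3.4). For an arbitrary graph that program may have exponentially many constraints, and it is then NP-hard to solve, as noted in [13, §3.5.1]. The graphs constructed here have no clique with more than three vertices, so their constraints are easily listed.
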